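# The heterogeneous May model with flat rates: the joint law up to a factor $C^N$ and the limits of the Coulomb gas description

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the relaxation matrix $\mathbf B=\mathbf A+\sqrt T\,\mathbf J$ of the heterogeneous May model, where $\mathbf J$ is an $N\times N$ GOE matrix. For the flat rates $a_i=1+\sigma\frac{i-1}{N}$, Mergny and Majumdar described its eigenvalues, up to a factor $e^{o(N^2)}$, by a gas with log and log-sinh pair interactions. For these rates we determine the joint law up to a factor $C^N$, with $C$ universal, for all $\sigma$, $T$ and all configurations. The gas must be multiplied by $\prod_c(n_c!)^{1/4}$, where the $n_c$ count the eigenvalues in cells of length $2T/\sigma$. On a window of $\Lambda$ cells, $3\le\Lambda\le N$, the worst-case error of the gas in the log-density is therefore $\frac N4\ln\Lambda+O(N)$. We prove that every gas with $k$-body interactions has error at least $\frac N4(\ln\Lambda-\ln\ln\Lambda-4\ln k)-O(N)$. Finally, the one-half rule relating the orthogonal and unitary spherical integrals is shown to have an error of order exactly $N$, for any two bounded spectra neither of which concentrates at a point.

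## 1 Introduction

In May's model of a large ecosystem [1], stability is decided by the spectrum of a random matrix. Mergny and Majumdar [2] gave each species its own damping rate $a_i$. The deviations from equilibrium then obey

$$\frac{\mathrm d\mathbf n}{\mathrm dt}=-\mathbf B\,\mathbf n,\qquad \mathbf B=\mathrm{Diag}(a_1,\dots,a_N)+\sqrt T\,\mathbf J, \tag{1}$$

where $\mathbf J$ is real symmetric with density proportional to $\exp(-\frac N4\mathrm{Tr}\,\mathbf J^2)$. They studied in detail the *flat initial condition*

$$a_i=1+\sigma\,\frac{i-1}{N},\qquad \sigma>0. \tag{2}$$

The joint law of the eigenvalues of $\mathbf B$ involves the orthogonal Harish-Chandra–Itzykson–Zuber (HCIZ) integral, and its computation was left open in [2]. The Hermitian version of the model is solvable [3, 4], and for the rates (2) its eigenvalues form a gas with log and log-sinh repulsion. Ref. [2] passes to the real case by Zuber's *one-half rule* [5], which amounts to taking the square root of the Hermitian density. The resulting gas has accuracy $e^{o(N^2)}$, and it is used to evaluate a probability of instability of order $e^{-cN}$. Large deviations at that speed have also been obtained by other methods [6, 7]. Our question concerns the gas itself: how accurate is it, and could another gas do better?

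The earlier results that we know of are of two kinds. For large $N$, the leading term of the HCIZ integral was found by Matytsin [8]. It was established, together with the one-half rule, by Guionnet and Zeitouni [9]; see [10, 11] for extensions and numerical methods. These works concern the order $N^2$. For fixed $N$, there are expansions [12, 13], and Graczyk and Sawyer [14] proved two-sided estimates valid for all spectra (see also [15]). Their constants depend on $N$.

We first determine the joint law for the flat initial condition up to a factor $C^N$, uniformly in all parameters. It contains a many-body factor that the Coulomb gas lacks. This is our first main result.

Next, we show that few-body interactions cannot reproduce this factor. On wide windows the gas of [2] is optimal, to leading order, among all gases whose interactions involve a bounded number of particles. This lower bound is our second main result.

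Finally, we turn to arbitrary initial conditions. For bounded spectra, with no regularity assumption, we reduce the error in the one-half rule from $o(N^2)$ to $O(N)$, and we show that this order is optimal.

Section 2 sets up the notation and states the three results. Section 3 derives the joint law from a hyperbolic Dyson Brownian Motion (DBM) and a real Burgers equation. Section 4 proves the lower bound for $k$-body gases, Section 5 treats arbitrary spectra, and Section 6 concludes. The known facts that we use are listed in the Appendix.

## 2 The deformed GOE and the one-half rule

Throughout, $N\ge2$ and $T>0$. The letter $C$ denotes universal constants, and $O(N)$ is a quantity bounded in absolute value by $CN$. We write $\Delta(x)=\prod_{i<j}(x_j-x_i)$, and $\nabla^2$ for the Laplacian.

### 2.1 The two joint laws

For $a,b\in\mathbb R^N$, let

$$\mathcal I^{(\beta)}_N(a,b)=\int \exp\Big[\frac{\beta N}{2}\mathrm{Tr}\big(\mathrm{Diag}(a)\,\mathbf U\,\mathrm{Diag}(b)\,\mathbf U^*\big)\Big]\mathrm d\mathbf U ,$$

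with the Haar probability measure on $\mathsf O(N)$ for $\beta=1$ and on $\mathsf U(N)$ for $\beta=2$. The error in the one-half rule is

$$D_N(a,b)=\ln \mathcal I^{(2)}_N(a,b)-2\ln \mathcal I^{(1)}_N(a,b). \tag{3}$$

Let $\mathcal P_N(b)$ be the density of the eigenvalues $b_1<\dots<b_N$ of $\mathbf B$. Let $\tilde{\mathcal P}_N(b)$ be the same density when $\mathbf J$ is Hermitian with weight $\exp(-\frac N2\mathrm{Tr}\,\mathbf J^2)$. For any rates $a$ (see Appendix A.2),

$$\mathcal P_N(b)^2=\Big(\frac{N}{8\pi T}\Big)^{N/2}\kappa_N\,\tilde{\mathcal P}_N(b)\,e^{-D_N(a/T,\,b)},\qquad N!\le\kappa_N^2\le\Big(\frac\pi2\Big)^N N! . \tag{4}$$

### 2.2 Flat initial condition

For the rates (2), with mean $\bar a$, the gas of [2] is

$$\sqrt{\tilde{\mathcal P}_N(b)}\;\propto\; e^{-\frac N{4T}\sum_i(b_i-\bar a)^2}\prod_{i<j}\Big[(b_j-b_i)\sinh\frac{\sigma(b_j-b_i)}{2T}\Big]^{1/2}. \tag{5}$$

Divide the line into the *cells* $\frac{2T}{\sigma}[c,c+1)$, $c\in\mathbb Z$, and let $n_c$ be the number of $b_i$ in cell $c$.

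***Result 1 (joint law).*** *For the flat initial condition, all $N,\sigma,T$ and all $b_1<\dots<b_N$,*

$$D_N(a/T,b)=\frac12\ln\frac{N!}{\prod_c n_c!}+O(N), \tag{6}$$

*and consequently*

$$\mathcal P_N(b)=\Big(\frac NT\Big)^{N/4}\sqrt{\tilde{\mathcal P}_N(b)}\;\prod_c (n_c!)^{1/4}\;e^{O(N)}. \tag{7}$$

For $2\le k\le N$, we call *$k$-body gas* any weight of the form

$$G(b)=\exp\Big[-\sum_{i_1<\dots<i_k}W(b_{i_1},\dots,b_{i_k})\Big].$$

Here $W$ is any real symmetric function of $k$ distinct points, and it may depend on $N$, $\sigma$ and $T$. External potentials and interactions of lower order can be absorbed into $W$.

Fix a window of $\Lambda$ consecutive cells. The error of $G$ on this window is

$$\mathrm{Err}(G)=\sup_b\ln\frac{\mathcal P_N(b)}{G(b)}-\inf_b\ln\frac{\mathcal P_N(b)}{G(b)},$$

where $b$ runs over configurations of distinct points in the window. It does not depend on the normalization of $G$.

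***Result 2 (lower bound for all gases).*** *Take the flat initial condition and $3\le\Lambda\le N$. The gas (5) has error $\frac N4\ln\Lambda+O(N)$. Every $k$-body gas satisfies*

$$\mathrm{Err}(G)\ \ge\ \frac N4\big(\ln\Lambda-\ln\ln\Lambda-4\ln k\big)-CN. \tag{8}$$

In particular, for fixed $\sigma$, $T$ and $k$, there is a fixed window on which no $k$-body gas has accuracy $e^{o(N)}$. As $\Lambda\to\infty$, reducing the error of (5) by any fixed proportion requires $k$ to grow at least like a power of $\Lambda$. Wide windows arise naturally, since the interval $[1,1+\sigma]$ alone has the length of $\sigma^2/2T$ cells.

### 2.3 Arbitrary initial condition

Let $s_1(a)=\frac1N\sum_i|a_i-\bar a|$, $s_2(a)^2=\frac1N\sum_i(a_i-\bar a)^2$ and $s_\infty(a)=\max_i a_i-\min_i a_i$. Set $K_p=s_p(a)s_p(b)$ and $\ell(y)=\ln(\sinh y/y)$.

***Result 3 (error in the one-half rule).*** *For all non-constant $a,b\in\mathbb R^N$,*

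$$N\Big(\frac{\ell(K_1/6)}{8K_\infty}\Big)^2\ \le\ D_N(a,b)\ \le\ \frac N2\ln\big[\pi e\,(1+2K_2)\big]. \tag{9}$$

*For $1\le K\le N$, the supremum of $D_N$ over all pairs with $K_2\le K$ equals $\frac N2\ln K+O(N)$.*

Thus $D_N$ is of order exactly $N$ when $K_\infty$ stays bounded and $K_1$ stays away from zero. By Eq. (4), the upper bound also gives the joint law up to a simply exponential factor for arbitrary bounded rates, at fixed $T$ and on bounded windows.

## 3 The joint law and a hyperbolic Dyson Brownian Motion

### 3.1 Hyperbolic Dyson Brownian Motion

Put $x=\sigma b/2T$, so that the cells have unit length, and let $\alpha_i=2i-N-1$. In the notation of Appendix A.1, $D_N(a/T,b)=u_1(x,\alpha)-u_{1/2}(x,\alpha)$. The Itzykson–Zuber formula gives

$$u_1(x,\alpha)=\sum_{i<j}\ell(x_j-x_i). \tag{10}$$

Let $R(x)=e^{-D_N/2}$. Insert $u_{1/2}=u_1+2\ln R$ into Eq. (A.2) and subtract the same equation for $u_1$. This gives

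$$\mathcal GR+\tfrac14QR=0,\qquad \mathcal G=\nabla^2+\sum_iF_i\,\partial_i,\qquad F_i(x)=\sum_{j\ne i}\coth(x_i-x_j), \tag{11}$$

where

$$Q(x)=\nabla^2u_1=\sum_{i\ne j}q(x_i-x_j),\qquad q(r)=\frac1{r^2}-\frac1{\sinh^2r}.$$

Conjugations of this kind are classical for heat kernels [16].

The operator $\mathcal G$ generates the hyperbolic DBM

$$\mathrm dX_i=F_i(X)\,\mathrm dt+\sqrt2\,\mathrm dW_i,\qquad X(0)=x,$$

with independent standard Brownian motions $W_i$. It differs from the $\beta=1$ DBM by the bounded drift $\nabla u_1$, so by Girsanov's theorem its particles never collide. We will estimate the Feynman–Kac functional

$$\mathcal Z(x)=\mathbb E\exp\Big[\frac14\int_0^\infty Q(X(t))\,\mathrm dt\Big], \tag{12}$$

and then show that it is proportional to $R$.

*The kernel $q$:* Differentiating $\coth r-1/r=\int_0^\infty\frac{2\sin \omega r}{e^{\pi \omega}-1}\mathrm d\omega$ gives the Fourier transform $\hat q(\omega)=2\pi|\omega|/(e^{\pi|\omega|}-1)$. It is positive, so $q\le q(0)=\frac13$. Hence

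$$0<q(r)\le\min\big(\tfrac13,\,r^{-2}\big),\qquad 2e^{-\pi|\omega|}\le\hat q(\omega)\le2\Big(\frac{\pi\omega/2}{\sinh(\pi\omega/2)}\Big)^2. \tag{13}$$

Both bounds on $\hat q$ reduce to $1-e^{-s}\le s$, with $s=\pi|\omega|$.

### 3.2 Short times and a real Burgers equation

For $y\in\mathbb R$, let

$$t_j=\tanh(y-x_j),\qquad v(y)=\sum_jt_j,\qquad \rho(y)=\tfrac12v'(y)=\sum_j\varphi(y-x_j),$$

where $\varphi=\frac12\,\mathrm{sech}^2$. This is a probability density with $|\varphi'|\le2\varphi$ and Fourier transform $(\pi\omega/2)/\sinh(\pi\omega/2)$. By Eq. (13) and Plancherel's formula,

$$Q\le 2\int\rho^2 . \tag{14}$$

The addition formula for $\tanh$ reads $(t_j-t_i)\coth(x_i-x_j)=1-t_it_j$. Therefore

$$\mathcal G\sum_j\ln\cosh(y-x_j)=v'+\sum_{i<j}(1-t_it_j)=\tfrac12\big(N^2-v^2+v'\big).$$

One derivative in $y$ gives a Burgers equation, exact at finite $N$. A second derivative gives a continuity equation:

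$$\mathcal Gv=-vv'+\tfrac12v'',\qquad \mathcal G\rho=-(v\rho)'+\tfrac12\rho''. \tag{15}$$

Consider $\mathcal H(x)=\int\rho\ln\rho\,\mathrm dy$. We have $\sum_j(\partial_j\rho)^2\le4\rho^2$ and $|\rho'|\le2\rho$. Integrating by parts and using Eq. (14), we find

$$\mathcal G\mathcal H=-2\int\rho^2-\frac12\int\frac{\rho'^2}{\rho}+\int\frac{\sum_j(\partial_j\rho)^2}{\rho}\le -Q+4N,$$

$$|\partial_j\mathcal H|=\Big|\int\varphi(y-x_j)\frac{\rho'}{\rho}\Big|\le2 .$$

Since $\ln\rho$ is $2$-Lipschitz, $\mathcal H=\sum_j\ln\rho(x_j)+O(N)$. As $\rho(x_j)\ge\frac12$, this gives $\mathcal H\ge-CN$.

For an upper bound, let $c(j)$ be the cell containing $x_j$. The supremum of $\rho$ on a cell is at most $e^2$ times its integral over the cell, so $\sum_j\rho(x_j)/n_{c(j)}\le e^2N$. Jensen's inequality then gives $\mathcal H\le\sum_cn_c\ln n_c+CN$.

Fix $t_0=2000$. Itô's formula for $\mathcal H(X(t))$ now yields

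$$\int_0^{t_0}Q\,\mathrm dt\le\sum_cn_c\ln n_c+CN+\mathcal M, \tag{16}$$

where the $n_c$ refer to the starting point. Here $\mathcal M$ is a stochastic integral with quadratic variation at most $8Nt_0$.

### 3.3 Long times

We prove that, for every starting point,

$$\mathbb E\exp\Big[0.28\int_{t_0}^\infty Q\,\mathrm dt\Big]\le e^{CN}. \tag{17}$$

What matters is that $0.28>1/4$.

*The motion without noise:* Let $\dot\xi=F(\xi)$ with $\xi(0)=x$, and let $g$ be a smallest gap between consecutive particles. The two particles that bound it contribute $2\coth g$ to $\dot g$. Any other particle, at distance $r$ from the nearer of the two, contributes $-[\coth r-\coth(r+g)]$. The bracket decreases with $r$, and $r\ge mg$ for the $m$-th particle on either side. Summing the two telescoping series,

$$\dot g\ge2\coth g-2(\coth g-1)=2 .$$

Hence $\xi_j(t)-\xi_i(t)\ge2(j-i)t$ for $i<j$. It follows that $F(\xi(t))\to\alpha$, and so $\xi(t)/t\to\alpha$.

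Let $\varepsilon=X-\xi$. Since $\coth$ decreases on $(0,\infty)$, grouping the terms in pairs shows that

$$\sum_i\psi(\varepsilon_i)\big[F_i(X)-F_i(\xi)\big]\le0\quad\text{for every nondecreasing }\psi. \tag{18}$$

The choice $\psi(\varepsilon)=\varepsilon$ gives $\mathbb E|\varepsilon(t)|^2\le2Nt$. Thus $X(t)/t\to\alpha$ in probability.

*Counting close pairs:* Call a pair $i<j$ close if $X_j-X_i\le(j-i)t/5$. Then $\varepsilon_i-\varepsilon_j\ge1.8(j-i)t$, so either $\varepsilon_i\ge0.9(j-i)t$ or $\varepsilon_j\le-0.9(j-i)t$. The number of close pairs is therefore at most $\sum_im(t,\varepsilon_i)$, where

$$m(t,\varepsilon)=\min\big(N,\lfloor|\varepsilon|/(0.9\,t)\rfloor\big).$$

Using $q\le\frac13$ for close pairs and $q\le r^{-2}$ for the others, we get

$$Q\le\frac23\sum_im(t,\varepsilon_i)+\frac{CN}{t^2}. \tag{19}$$

*A supermartingale:* Take $\lambda=0.45$ and $\mu=0.2$, so that $\lambda^2-\mu=0.0025$. Define

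$$h(t,\varepsilon)=\sum_{|l|\le N}h_l,\qquad h_l=\exp\big[\lambda l\varepsilon-(\lambda^2l^2+\mu|l|)t-|l|\big].$$

Then $h\ge1$, $h(0,0)<3$, and $\ln h$ is even and convex in $\varepsilon$. Moreover,

$$(\partial_t+\partial_\varepsilon^2)h=-\mu\sum_l|l|h_l\le0 .$$

Suppose that $t\ge t_0$, $\varepsilon\ge0$ and $m=m(t,\varepsilon)\ge1$. Then $\varepsilon\ge2\lambda mt$, so for $1\le l\le m$,

$$h_l/h_{l-1}\ge e^{(\lambda^2-\mu)t-1}\ge e^4>41 .$$

Since $h_{-l}\le h_l$ for $l\ge0$, we get $\sum_{|l|<m}h_l\le h/20$. Consequently

$$(\partial_t+\partial^2_\varepsilon)h\le-0.19\,m\,h\qquad\text{for all }\varepsilon\text{ and all }t\ge t_0 .$$

Apply Itô's formula, and use Eq. (18) with $\psi=\partial_\varepsilon\ln h$. It follows that

$$\prod_ih(t,\varepsilon_i(t))\;\exp\Big[0.19\int_{t_0}^{\max(t,t_0)}\sum_im(s,\varepsilon_i(s))\,\mathrm ds\Big]$$

is a positive local supermartingale, so its mean is at most $3^N$. Since $h\ge1$ and $\frac23\times0.28<0.19$, Eq. (19) and monotone convergence give Eq. (17).

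We now combine Eqs. (16) and (17) by Hölder's inequality, with exponents $28/3$ and $28/25$. Using $\mathbb Ee^{s\mathcal M}\le e^{4s^2Nt_0}$, we obtain

$$\ln\mathcal Z(x)\le\frac14\sum_cn_c\ln n_c+CN. \tag{20}$$

### 3.4 Spreading of a single cell

For the matching lower bound, let $I$ be the set of the $n$ particles that start in a given occupied cell. They remain consecutive at all times. Define their soft edges and their width by

$$y_\pm=\pm\frac12\ln\Big(\frac1n\sum_{i\in I}e^{\pm2x_i}\Big),\qquad L=y_+-y_-\ge0 .$$

Initially $L\le1$. The derivatives $\partial_iy_\pm\propto e^{\pm2x_i}$ form two probability vectors on $I$. There are three contributions to $\mathcal GL$:

- The Laplacian contributes at most $4$.
- The forces inside $I$ contribute $2(n-1)$, because $(e^{2r}-e^{2s})\coth(r-s)=e^{2r}+e^{2s}$.
- The force from the other particles is nonincreasing along $I$, while $\partial_iy_+$ increases and $\partial_iy_-$ decreases. By Chebyshev's sum inequality, its contribution is at most $0$.

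Hence $\mathbb E\,L(X(t))\le L_t:=1+2(n+1)t$.

Let $\rho_I$ be the sum of the Cauchy densities of scale $\pi/2$ centered at the particles of $I$. The lower bound on $\hat q$ in Eq. (13) gives

$$\sum_{i,j\in I}q(X_i-X_j)\ge2\int\rho_I^2 .$$

By Markov's inequality, at most a fraction $2e^{-s}$ of these particles lies outside $[y_--s/2,\,y_++s/2]$. A Cauchy variable of scale $\pi/2$ exceeds $s/2$ in modulus with probability at most $2/s$. So $\rho_I$ has mass at least $n(1-4/s)$ in $[y_--s,\,y_++s]$.

Take $s=\sqrt{L_t}$. The Cauchy–Schwarz and Jensen inequalities give

$$\mathbb E\sum_{i,j\in I}q(X_i-X_j)\ge\frac{2n^2(1-4/s)_+^2}{L_t+2s}\ge 2n^2\big(L_t^{-1}-10L_t^{-3/2}\big).$$

The integral of the right side over $0\le t\le1$ is at least

$$\frac{n^2}{n+1}\big[\ln(2n+3)-20\big]\ge n\ln n-Cn .$$

The terms $i=j$ account for only $n/3$, and pairs from different cells contribute positively to $Q$. Summing over the cells and applying Jensen's inequality to Eq. (12),

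$$\ln\mathcal Z(x)\ge\frac14\sum_cn_c\ln n_c-CN. \tag{21}$$

### 3.5 The joint law

For fixed $N$, the function $R$ is bounded, by the Graczyk–Sawyer estimate (A.3). So is $Q$. Equation (11) thus gives, for every $t$,

$$R(x)=\mathbb E\Big[R(X(t))\exp\Big(\frac14\int_0^tQ\,\mathrm ds\Big)\Big].$$

Suppose that $z/t\to\alpha$ as $t\to\infty$. The phase of the orthogonal integral $e^{u_{1/2}(z,\alpha)/2}$ is maximal exactly at the diagonal sign matrices. These maxima are nondegenerate, with Hessian eigenvalues proportional to $(\alpha_j-\alpha_i)(z_j-z_i)$. By Laplace's method, the integral is asymptotic to a positive constant times $e^{\alpha\cdot z/2}\Delta(z)^{-1/2}$. By Eq. (10), the same holds for $e^{u_1(z,\alpha)/2}$.

Hence $R(X(t))$ tends in probability to a constant $R_\infty>0$ that depends only on $N$. Equation (20) justifies dominated convergence, and we obtain the exact representation

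$$R(x)=R_\infty\,\mathcal Z(x). \tag{22}$$

Now let $x\to0$ inside one cell. Since $R(0)=1$, Eqs. (20) and (21) force $\ln R_\infty=-\frac14N\ln N+O(N)$. Therefore

$$D_N(a/T,b)=\frac N2\,S\big((n_c/N)_c\big)+O(N),\qquad S(p)=-\sum_cp_c\ln p_c . \tag{23}$$

As $n\ln n-n\le\ln n!\le n\ln n$, this is Eq. (6). Equation (7) follows from Eq. (4), and Result 1 is proved.

## 4 Lower bound for gases with $k$-body interactions

On a window of $\Lambda\le N$ cells, the entropy in Eq. (23) has minimum $0$ and maximum between $\ln(\Lambda/2)$ and $\ln\Lambda$. This gives the error of the gas (5).

To prove Eq. (8), we show that the entropy is far from every polynomial of low degree. The argument follows the polynomial method for the collision problem in quantum query complexity [17, 18].

*Reduction to polynomials:* Let $G$ be a $k$-body gas. The weight (5) is also a $k$-body gas, so Eqs. (4) and (23) give

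$$\ln\frac{\mathcal P_N}{G}=\frac N4\Big[\Phi(b)-S\big((n_c/N)_c\big)\Big]+O(N),$$

where $\Phi$ is a sum of functions of $k$ particles each. We extend both sides symmetrically to unordered configurations.

Fix distinct points $y_{i,c}$, $1\le i\le N$, in each cell $c$ of the window. Given a probability vector $p$ on the cells, place each particle $i$ independently at $y_{i,c}$ with probability $p_c$. Then $f(p)=\mathbb E\,\Phi$ is a polynomial of degree at most $k$.

Let $\hat p=(n_c/N)_c$. The difference $S(p)-\mathbb ES(\hat p)$ is the mean relative entropy of $\hat p$ with respect to $p$. It lies between $0$ and

$$\mathbb E\sum_{c:\,p_c>0}\frac{(\hat p_c-p_c)^2}{p_c}\le\frac\Lambda N\le1 .$$

Hence the oscillation $\eta=\sup(f-S)-\inf(f-S)$ over the simplex satisfies

$$\eta\le\frac4N\,\mathrm{Err}(G)+C. \tag{24}$$

We may assume $\eta\le\ln\Lambda$, since otherwise Eq. (8) already holds. The oscillation of $f$ is then at most $2\ln\Lambda$.

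*Concentrating the mass on few cells:* Let $U$ be the uniform vector and $r=\lceil k^4\ln\Lambda\rceil$. Draw independent uniform cells $c_1,\dots,c_r$, and set

$$p^{(j)}=\frac1r\big[\delta_{c_1}+\dots+\delta_{c_j}+(r-j)U\big],\qquad 0\le j\le r .$$

Fix $j\ge1$ and condition on $c_1,\dots,c_{j-1}$. Write $p^{(j-1)}=(1-\frac1r)p^*+\frac1rU$, where $p^*$ is a probability vector, and define

$$\phi(t)=\mathbb E_{c_j}f\big((1-t)p^*+t\,\delta_{c_j}\big)-f\big((1-t)p^*+tU\big).$$

This polynomial has degree at most $k$ and is bounded in modulus by $2\ln\Lambda$ on $[0,1]$. Since $\mathbb E\,\delta_{c_j}=U$, it satisfies $\phi(0)=\phi'(0)=0$.

Markov's polynomial inequality states that $\|\phi'\|_\infty\le2k^2\|\phi\|_\infty$ on $[0,1]$. Applying it twice gives $|\phi(1/r)|\le4k^4\ln\Lambda/r^2$. But $\phi(1/r)$ is the conditional mean of $f(p^{(j)})-f(p^{(j-1)})$. Summing over $j$,

$$\big|\mathbb Ef(p^{(r)})-f(U)\big|\le4 .$$

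On the other hand, $S(U)=\ln\Lambda$ and $S(p^{(r)})\le\ln r$. Thus $\eta\ge\ln\Lambda-\ln r-4$. Together with Eq. (24), this proves Result 2.

## 5 The one-half rule for arbitrary spectra

For general rates there is no product formula like Eq. (10). We interpolate instead in the parameter $\theta=\beta/2$. With $u_\theta$ as in Appendix A.1, let $w=\theta^2\partial_\theta u_\theta$. Then

$$D_N(a,b)=\int_{1/2}^1w(Na,b)\,\frac{\mathrm d\theta}{\theta^2},\qquad \int_{1/2}^1\frac{\mathrm d\theta}{\theta^2}=1. \tag{25}$$

The function $w(x,y)$ is symmetric and satisfies $w(tx,y)=w(x,ty)$. It does not change when a constant is added to all entries of $x$ or of $y$. We may therefore take $a$ and $b$ centered.

### 5.1 The equation along a ray

For a permutation $\tau$, let $f_\tau(t)=E_\theta(t\,\tau x,\theta y)$, where $E_\theta$ is the Dunkl kernel. Let $\langle\cdot\rangle$ be the uniform average over permutations, so that $Z:=\langle f(1)\rangle=e^{\theta u_\theta(x,y)}$.

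Multiplying Eq. (A.1) by $x_i$ and summing over $i$ gives the known system [19]

$$\dot f=\theta Hf,\qquad (Hf)_\tau=V_\tau f_\tau+\frac1t\sum_{i<j}\big(f_{(ij)\tau}-f_\tau\big),\qquad f(0)=1, \tag{26}$$

with $V_\tau=\tau x\cdot y$. The matrix $H(t)$ is symmetric, its off-diagonal entries are nonnegative, and its eigenvalues are at most $|x||y|$.

For complex $\theta$ with $\mathrm{Re}\,\theta>0$, differentiating $\langle|f|^2\rangle$ gives $|Z|\le e^{\mathrm{Re}\,\theta\,|x||y|}$. For real $\theta$ we also have $Z\ge e^{-\theta|x||y|}$. Cauchy's estimate on the circle of radius $\theta/2$ around $\theta$ then yields

$$|w(x,y)|\le3e^{3\theta|x||y|}. \tag{27}$$

### 5.2 Upper bound and the midpoint of a Dyson bridge

Fix $\theta\in[\frac12,1]$. After rescaling, $w(Na,b)=w(x,y)$ with $|x|^2=|y|^2=N^2K_2$. By symmetry and continuity, we may assume that both vectors have strictly increasing entries.

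Let $p_s$ be the transition density (A.4) of the DBM, and let $\mathcal D$ be its generator. The midpoint $Y$ of the bridge from $x$ to $y$ has density

$$\varpi(z)=\frac{p_{1/2}(x,z)\,p_{1/2}(z,y)}{p_1(x,y)}\ \propto\ \Delta(z)^{2\theta}\,e^{\theta[u_\theta(z,2x)+u_\theta(z,2y)-2|z|^2]} . \tag{28}$$

*An entropy identity:* By Eq. (A.4),

$$(\theta\partial_\theta-1)\ln p_s(x,z)=\frac N2\ln\frac{2\pi es}{\theta}+w(x/s,z)-\theta^2\gamma'(\theta).$$

Differentiating $\int\varpi=1$ in $\theta$ gives $\mathbb E\,\partial_\theta\ln\varpi(Y)=0$. The differentiation is justified by Eq. (27) and the Gaussian decay. The entropy $\mathcal S=-\mathbb E\ln\varpi(Y)$ therefore equals

$$\mathcal S=\frac N2\ln\frac{\pi e}{2\theta}-\theta^2\gamma'(\theta)+\mathbb E\,w(2Y,x)+\mathbb E\,w(2Y,y)-w(x,y). \tag{29}$$

*A submartingale:* Differentiating Eq. (A.2) in $\theta$ gives, in the first variable,

$$\theta^{-1}\nabla^2w+2\nabla(u_\theta+\ln\Delta)\cdot\nabla w=\nabla^2u_\theta\ge0,$$

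where the sign comes from the convexity of $u_\theta$.

For $0\le t\le\frac12$, put $r=1-t$, $\zeta=z/r$ and $\Psi(t,z)=p_r(z,y)\,w(\zeta,y)$. The factor $p_r(z,y)$ solves the backward equation, and

$$\theta^{-1}\nabla_z\ln p_r=r^{-1}\nabla u_\theta(\zeta,y)-\zeta .$$

In $(\partial_t+\mathcal D)\Psi$ the two terms containing $\zeta\cdot\nabla w$ cancel, leaving

$$(\partial_t+\mathcal D)\Psi=\frac{p_r(z,y)}{2r^2}\,(\nabla^2u_\theta)(\zeta,y)\ge0 .$$

The function $\Psi$ is bounded, by Eq. (27) and the Gaussian decay of $p_r$. It is thus a submartingale along the DBM started at $x$, which gives $\mathbb E\,w(2Y,y)\ge w(x,y)$.

The density (28) is symmetric in $x$ and $y$, so also $\mathbb E\,w(2Y,x)\ge w(x,y)$. Inserting both inequalities into Eq. (29),

$$w(x,y)\le\theta^2\gamma'(\theta)+\mathcal S-\frac N2\ln\frac{\pi e}{2\theta}. \tag{30}$$

*Entropy of the midpoint:* Permuting the coordinates of $Y$ at random raises its entropy by $\ln N!$. Gaussian vectors maximize the entropy at given second moment, so

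$$\mathcal S\le\frac N2\ln\frac{2\pi e\,\mathbb E|Y|^2}{N}-\ln N! .$$

The ordered vectors form a cone, so $\int\nabla\cdot(z\varpi)=0$. Using $|\nabla_z u_\theta(z,2x)|\le2|x|$ and the same bound for $y$, this gives

$$4\theta\,\mathbb E|Y|^2\le N+\theta N(N-1)+4\theta|x|\,\mathbb E|Y|\le N^2+2|x|^2+2\theta\,\mathbb E|Y|^2 .$$

Hence $4\theta\,\mathbb E|Y|^2\le2N^2(1+2K_2)$, and Eq. (30) becomes

$$w(x,y)\le\theta^2\gamma'(\theta)-\ln N!+\frac N2\ln\big[2N(1+2K_2)\big].$$

Integrate as in Eq. (25). The first term gives $\gamma(1)-\gamma(\frac12)=\ln\kappa_N$. The bounds $\kappa_N^2\le(\pi/2)^NN!$ and $N!\ge(N/e)^N$ now yield the upper bound in Eq. (9).

*Sharpness:* Take the flat rates (2), and spread $b$ as evenly as possible over $\Lambda=\lfloor K\rfloor$ consecutive cells. Since $s_2\le s_\infty/2$, the pair $(a/T,b)$ has $K_2\le\Lambda/2$. Equation (23) gives $D_N=\frac N2\ln K+O(N)$ for this pair. This proves the last assertion of Result 3.

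### 5.3 Lower bound

Take $x=Na$ and $y=b$ in Eq. (26). Let $g$ solve $\dot g=-\theta Hg$ on $(0,1]$, with $g(1)=1/Z$. Then $g>0$, and $\nu=fg$ satisfies $\langle\nu\rangle=1$ at all times.

Put $\chi=\theta\partial_\theta f$ and $\psi=\frac12\ln(f/g)$. Both $\frac{\mathrm d}{\mathrm dt}\langle g\chi\rangle$ and $\langle\nu\dot\psi\rangle$ equal $\theta\langle g\,Hf\rangle$. Therefore

$$\frac{\mathrm d}{\mathrm dt}\langle g\chi-\nu\psi\rangle=-\langle\dot\nu\psi\rangle=\frac{\theta}{2N!}\sum_{\tau\ne\tau'}H_{\tau\tau'}\,g_\tau g_{\tau'}\big(e^{2\psi_{\tau'}}-e^{2\psi_\tau}\big)(\psi_{\tau'}-\psi_\tau)\ge0 .$$

This nondecreasing quantity can be written as $\langle\nu(\chi/f-\ln f)\rangle+\frac12\langle\nu\ln\nu\rangle$. As $t\to0$, we have $f\to1$ and $\chi\to0$, while $\langle\nu\ln\nu\rangle\ge0$. So the quantity is nonnegative. At $t=1$ it equals $w-\frac12\langle\nu\ln\nu\rangle$, which gives

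$$w\ge\tfrac12\langle\nu\ln\nu\rangle,\qquad \nu=f(1)/Z. \tag{31}$$

We have $\langle V\rangle=0$, and a transposition changes $V$ by at most $NK_\infty$. Reveal the permutation one entry at a time. Hoeffding's lemma gives $\ln\langle e^{sV}\rangle\le s^2N^3K_\infty^2/8$, and the Gibbs variational inequality then gives

$$\langle\nu\ln\nu\rangle\ge\frac{2\langle\nu V\rangle^2}{N^3K_\infty^2}.$$

By Eq. (26), $\langle\nu V\rangle$ is the derivative at $t=1$ of the convex function $t\mapsto u_\theta(tx,y)$. This function and its derivative vanish at $t=0$, so $\langle\nu V\rangle\ge u_\theta\ge0$. Also $u_\theta\ge u_{1/2}$ for $\theta\ge\frac12$, by Eq. (31). Equation (25) now yields

$$D_N\ge\frac{u_{1/2}^2}{N^3K_\infty^2}. \tag{32}$$

*Comparison with flat spectra:* The sum of the $j$ largest entries of $a$ is concave in $j$. It vanishes at $j=0$ and $j=N$, and its maximum is $Ns_1(a)/2$. It is therefore at least $s_1(a)j(N-j)/2N$. This says that $a$ majorizes the centered flat vector of spacing $s_1(a)/N$, and the same holds for $b$.

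The function $u_1$ is convex and permutation invariant in each argument, so it increases under majorization. Equation (10) and the convexity of $\ell$ give

$$u_1\ge\sum_{i<j}\ell\Big(\frac{K_1(j-i)}{2N}\Big)\ge u_*:=\frac{N^2}4\,\ell(K_1/6).$$

If $D_N\le u_*/2$, then $u_{1/2}\ge u_*/2$, and Eq. (32) gives $D_N\ge u_*^2/(4N^3K_\infty^2)$. If $D_N>u_*/2$, the same bound holds, because $\ell(y)\le y^2/6$ and $K_1\le K_\infty$ imply $u_*\le2N^3K_\infty^2$. This is the lower bound in Eq. (9), and Result 3 is proved.

## 6 Conclusion

For the flat initial condition, the eigenvalues of the relaxation matrix follow the gas of Mergny and Majumdar multiplied by $\prod_c(n_c!)^{1/4}$, up to a universal factor per particle. The extra factor is an entropy, and this is why interactions of bounded order cannot reproduce it on wide windows. For arbitrary bounded spectra, the one-half rule holds up to $O(N)$. Under the constraint $K_2\le K$, with $1\le K\le N$, flat spectra are the worst case up to $O(N)$.

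We have not optimized the constant $C$, and Eq. (8) is informative only when $\Lambda/\ln\Lambda$ is large compared with $k^4$. That bound concerns accuracy over all configurations in a window. It does not rule out a good approximation of typical samples. Nor does it contradict the rate function of [2], which involves moving a single eigenvalue. Finding the analogue of the multinomial coefficient in Eq. (6) for two arbitrary unbounded spectra remains open.

## References

1. R. M. May, Will a large complex system be stable?, *Nature* 238 (1972).
2. P. Mergny and S. N. Majumdar, Stability of large complex systems with heterogeneous relaxation dynamics, arXiv:2110.04209.
3. C. Itzykson and J.-B. Zuber, The planar approximation II, *J. Math. Phys.* 21 (1980).
4. T. Claeys and D. Wang, Random matrices with equispaced external source, arXiv:1212.3768.
5. J.-B. Zuber, On the large $N$ limit of matrix integrals over the orthogonal group, arXiv:0805.0315.
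6. B. McKenna, Large deviations for extreme eigenvalues of deformed Wigner random matrices, arXiv:1910.13566.
7. P. Le Doussal, Large deviations of the largest eigenvalue for deformed GOE/GUE random matrices via replica, arXiv:2503.12148.
8. A. Matytsin, On the large $N$ limit of the Itzykson–Zuber integral, *Nucl. Phys. B* 411 (1994).
9. A. Guionnet and O. Zeitouni, Large deviations asymptotics for spherical integrals, *J. Funct. Anal.* 188 (2002).
10. J. Huang and C. McSwiggen, Asymptotics of generalized Bessel functions and weight multiplicities via large deviations of radial Dunkl processes, arXiv:2305.04131.
11. A. Maillard and J.-C. Mourrat, Efficient computation of the asymptotics of extensive-rank HCIZ integrals, arXiv:2609.07771.
12. S. Hikami and E. Brézin, WKB-expansion of the HarishChandra–Itzykson–Zuber integral for arbitrary $\beta$, arXiv:math-ph/0604041.
13. M. Bergère and B. Eynard, Some properties of angular integrals, arXiv:0805.4482.
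14. P. Graczyk and P. Sawyer, Sharp estimates for $W$-invariant Dunkl and heat kernels in the $A_n$ case, arXiv:2111.13529.
15. L. Langen, Uniform bounds on the Dunkl kernel, arXiv:2607.02176.
16. K. D. Elworthy and A. Truman, Classical mechanics, the diffusion (heat) equation and the Schrödinger equation on a Riemannian manifold, *J. Math. Phys.* 22 (1981).
17. S. Aaronson and Y. Shi, Quantum lower bounds for the collision and the element distinctness problems, *J. ACM* 51 (2004).
18. M. Zhandry, How to construct quantum random functions, *Proc. FOCS* (2012).
19. M. Rösler and M. de Jeu, Asymptotic analysis for the Dunkl kernel, *J. Approx. Theory* 119 (2002).
20. E. M. Opdam, Dunkl operators, Bessel functions and the discriminant of a finite Coxeter group, *Compositio Math.* 85 (1993).
21. M. Rösler, Positivity of Dunkl's intertwining operator, *Duke Math. J.* 98 (1999).
22. M. Rösler and M. Voit, Dunkl theory, convolution algebras, and related Markov processes, arXiv:2609.26394.

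## Appendix A: Properties of the multivariate Bessel function

The facts below are known. Accounts can be found in [22] and in Section 2.2 of [10].

### A.1 Definition and basic properties

The Dunkl kernel $E_\theta(x,y)$ is the analytic solution of

$$\partial_{x_i}E_\theta(x,y)+\theta\sum_{j\ne i}\frac{E_\theta(x,y)-E_\theta((ij)x,y)}{x_i-x_j}=y_i\,E_\theta(x,y),\qquad E_\theta(0,y)=1. \tag{A.1}$$

It is jointly holomorphic in $(\theta,x,y)$ for $\mathrm{Re}\,\theta>0$ [20]. For $\theta>0$ and real $x,y$, set

$$u_\theta(x,y)=\frac1\theta\ln\Big[\frac1{N!}\sum_\tau E_\theta(\tau x,\theta y)\Big].$$

We use the following properties.

- The function $u_\theta$ is symmetric in $(x,y)$ and permutation invariant in each argument, and $u_\theta(tx,y)=u_\theta(x,ty)$.
- For $\beta=1,2$, one has $\ln\mathcal I_N^{(\beta)}(a,b)=\frac\beta2\,u_{\beta/2}(Na,b)$.
- The function $x\mapsto E_\theta(x,y)$ is the Laplace transform of a probability measure on the convex hull of the permutations of $y$ [21]. Hence $u_\theta$ is convex in $x$, and $|\nabla_xu_\theta|\le|y|$. Adding $c$ to all entries of $x$ adds $c\sum_iy_i$ to $u_\theta$.
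- The eigenvalue equation for the Dunkl Laplacian reads, in the variable $x$,

$$\theta^{-1}\nabla^2u_\theta+|\nabla u_\theta|^2+2\nabla\ln\Delta\cdot\nabla u_\theta=|y|^2. \tag{A.2}$$

Finally, Theorem 2.6 of [14] states that, for $x$ and $y$ with increasing entries,

$$\Big|u_\theta(x,y)-x\cdot y+\sum_{i<j}\ln\big[1+(x_j-x_i)(y_j-y_i)\big]\Big|\le c(N,\theta)<\infty. \tag{A.3}$$

### A.2 Transition density

For $\theta\ge\frac12$, the DBM with generator $\mathcal D=\frac1{2\theta}\nabla^2+\nabla\ln\Delta\cdot\nabla$ has no collisions. Its transition density on ordered vectors is

$$p_s(x,y)=\Big(\frac{\theta}{2\pi s}\Big)^{N/2}\exp\theta\Big[u_\theta(x/s,y)-\gamma(\theta)+2\ln\Delta(y)-\binom N2\ln s-\frac{|x|^2+|y|^2}{2s}\Big], \tag{A.4}$$

where

$$\gamma(\theta)=\frac1\theta\sum_{j=1}^N\ln\frac{\Gamma(j\theta)}{\Gamma(\theta)}-\binom N2\ln\theta .$$

The densities $\mathcal P_N(b)$ and $\tilde{\mathcal P}_N(b)$ equal $p_{T/N}(a,b)$ at $\theta=\frac12$ and $\theta=1$ respectively. This gives the identity in Eq. (4). By the duplication formula, the constant there is

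$$\kappa_N=e^{\gamma(1)-\gamma(1/2)}=\pi^{(N-1)/2}\,\Gamma\Big(\frac{N+1}2\Big).$$

The ratio $\kappa_N^2/N!$ equals $1$ for $N=1$ and $\pi^2/8$ for $N=2$. It is multiplied by $\frac{\pi^2}{4}\frac{N+1}{N+2}$ when $N$ increases by $2$. The bounds on $\kappa_N$ in Eq. (4) follow by induction.
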